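\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{\emph{#1:}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Limiting spectral norm of the sample covariance error\\ -- an elementary view}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider the sample covariance of $n$ centered Gaussian vectors whose dimension is proportional to $n$. Stojnic \cite{Sto26} recently gave a closed formula for the limiting spectral norm of its error. The difficult half is the lower bound, which was obtained there by a two-replica argument from spin glass theory.

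We give a short proof of the whole formula. The lower bound follows from the rank-one resolvent identity, the arithmetic--geometric mean inequality, and the variance of a Gaussian quadratic form. The upper bound follows from one application of Gordon's inequality, which covers both ends of the spectrum. Both bounds hold in finite dimensions with explicit error terms, and they allow outlying population eigenvalues.

\vspace*{0.2in}\noindent{\bf Index Terms: Sample covariance; Spectral norm; Gordon's inequality; Resolvents}.

\section{Introduction}
\label{sec:intro}

The sample covariance $\hat\Sigma$ of $n$ observations in $\mR^d$ is the default estimate of their covariance $\Sigma$. The spectral norm $\|\hat\Sigma-\Sigma\|_2$ controls how well it recovers the eigenvalues and eigenspaces of $\Sigma$. When $n/d$ tends to a constant $\alpha$, this error does not vanish, so one wants its value as well as its order of magnitude.

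For Gaussian data, the main theorem of Stojnic \cite[Theorem 11]{Sto26} expresses the limiting value through the root of one scalar equation. It also states that the largest eigenvalue of $\hat\Sigma-\Sigma$ has the same limit. Our aim is a simple proof of that theorem.

\subsection{Related prior work}
\label{sec:prior}

\topic{Order of magnitude} Koltchinskii and Lounici \cite{KL17} determined $\mE\|\hat\Sigma-\Sigma\|_2$ up to universal constant factors, in terms of $n$, $\|\Sigma\|_2$, and the effective rank of $\Sigma$.

\topic{Gaussian comparison} Han \cite{Han22} used Gordon's inequality \cite{Gor85,Gor88} to obtain the sharp upper bound in variational form. The matching lower bound stated in the August 2022 version of that paper has a gap in its proof, as noted in \cite[Section 3.6]{BCSvH24}. Stojnic \cite{Sto26} evaluated the upper bound in closed form by Random Duality Theory. To match it, he used further comparisons with quadratic Gaussian processes, a bound for two coupled replicas, and Talagrand's spin glass machinery \cite{Tal06}. Related comparison arguments for models with matrix coefficients appear in \cite{CY26,Sto26b}.

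\topic{Free probability} Bandeira, Cipolloni, Schr\"oder, and van Handel \cite[Theorem 2.5]{BCSvH24} compare the spectrum of $XX^*+B$, for a general Gaussian matrix $X$, with that of a free operator. They use this to establish the phase transition of $\|\hat\Sigma-\Sigma\|_2$ that Han predicted for a spiked covariance. Variational formulas for the edges of such operators are due to Lehner \cite{Leh99} and to Parmaksiz and van Handel \cite{PvH25}; see also \cite{MS26}, and see \cite{CY26,Kun26} for dual forms. This theory covers far more models than ours. Its lower bounds rest on Gaussian-to-free interpolation and on ultracontractive estimates for free operators.

\topic{Resolvents} Marchenko and Pastur \cite{MP67} and Silverstein and Bai \cite{SB95} found the limiting spectral law of a weighted sum of independent rank-one matrices by removing one summand from the resolvent. The support of that law was described in \cite{SC95}, and eigenvalues outside it were excluded in \cite{BS98}. After the standard congruence used in Theorem \ref{thm:lower} below, these results give another route to the largest eigenvalue of $\hat\Sigma-\Sigma$ when $\Sigma$ has a limiting spectrum and no outliers. Resolvents at a real point beyond the spectrum underlie both Lehner's formula and the barrier method \cite{BSS12,SV13,CT18}.

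\subsection{Our contributions}
\label{sec:contrib}

The formula is Stojnic's, and our contribution is the proof. For every $n$, $d$, and $\Sigma\succ0$, let $\delta_*$ be the value of his formula at $\alpha=n/d$, and let $\kappa=\|\Sigma\|_2(1+\sqrt{d/n})^2$. We show that
\[
\delta_*-11\kappa n^{-1/4}\le \mE\lmax(\hat\Sigma-\Sigma)\le \mE\|\hat\Sigma-\Sigma\|_2\le \delta_*+9\kappa n^{-1/2},
\]
and we deduce \cite[Theorem 11]{Sto26} from this (Theorem \ref{thm:main}).

The main simplification is Theorem \ref{thm:key}, which we have not seen elsewhere. It starts from the classical identity of \cite{MP67,SB95} and replaces the one nonlinear term by a tangent line. The trace of the resolvent then cancels, so it never has to be computed or shown to concentrate. As a result, the proof needs no limiting spectral law, analysis of its support, free operator, replica, or exponential concentration inequality.

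The upper bound is a condensed form of the arguments in \cite{Han22,Sto26}. It uses Gordon's inequality, which is the only result we quote without proof.

\section{The limiting formula -- mathematical preliminaries}
\label{sec:prelim}

Let $\hat\Sigma=\frac1nX^TX$, where the rows of $X\in\mR^{n\times d}$ are independent $\cN(0,\Sigma)$ vectors and $\Sigma\succ0$. An orthogonal change of basis preserves the spectrum of $\hat\Sigma-\Sigma$, so we may take
\begin{equation}\label{eq:model}
S=\diag(s_1,\dots,s_d),\qquad \Sigma=S^2,\qquad \hat\Sigma=\frac1nSA^TAS,
\end{equation}
where $s_i>0$ and $A\in\mR^{n\times d}$ has independent standard normal entries. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\lmax$ for the largest eigenvalue, and $t_+=\max(t,0)$. Sums over $i$ run from $1$ to $d$. Put
\[
\sigma\triangleq\max_is_i^2=\|\Sigma\|_2,\qquad \kappa\triangleq\sigma\big(1+\sqrt{d/n}\big)^2 .
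\]

The setting of \cite{Sto26} is the \emph{proportional regime}: $d\to\infty$, $n/d\to\alpha\in(0,\infty)$, and all $s_i$ lie in a fixed compact subinterval of $(0,\infty)$. In the notation of that paper, let
\[
\phi_1(\gamma_x)\triangleq\frac1d\sum_i\frac{s_i^4}{(\gamma_x+s_i^2)^2},\qquad
\phi_2(\gamma_x)\triangleq\frac1d\sum_i\frac{s_i^2}{(\gamma_x+s_i^2)^2},
\]
and let $\hat\gamma_x<-\sigma$ satisfy
\begin{equation}\label{eq:root}
\Delta\triangleq\hat\gamma_x\phi_2(\hat\gamma_x)-\phi_1(\hat\gamma_x)
\frac{2\sqrt\alpha-\sqrt{\phi_1(\hat\gamma_x)}}{\sqrt{\phi_1(\hat\gamma_x)}-\sqrt\alpha}\longrightarrow0 .
\end{equation}
The statement to be proved is
\begin{equation}\label{eq:target}
\delta(\alpha)\triangleq\lim_{d\to\infty}\mE\|\hat\Sigma-\Sigma\|_2
=\lim_{d\to\infty}\mE\lmax(\hat\Sigma-\Sigma)
=\lim_{d\to\infty}\frac{\hat\gamma_x\sqrt{\phi_1(\hat\gamma_x)}}{\sqrt{\phi_1(\hat\gamma_x)}-\sqrt\alpha}.
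\end{equation}

\begin{remark}
The condition $\hat\gamma_x<-\sigma$ spells out which root is meant in \cite{Sto26}. The Lagrangian (25) there is bounded below only if all $\gamma_x+s_i^2$ have the same sign, and (39) there makes this sign negative. Other roots must be excluded: for $S=I$ and $\alpha<1/4$, the root $\alpha^{-1/2}-2$ would give the wrong value $\alpha^{-1}-2\alpha^{-1/2}$.
\end{remark}

\section{Characterizing the error via two direct bounds}
\label{sec:proof}

The proof has four steps, which occupy the next four subsections:
\begin{enumerate}
\item \emph{Rewriting the scalar equation}
\item \emph{Upper-bounding the spectral norm}
\item \emph{Lower-bounding the largest eigenvalue}
\item \emph{Matching the bounds with the limiting formula.}
\end{enumerate}
The first step produces a vector $\beta\in\mR^d$, which supplies the weights for both bounds.

\subsection{Rewriting the scalar equation}
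\label{sec:scalar}

For $\gamma>\sigma$, which plays the role of $-\gamma_x$, set
\begin{equation}\label{eq:rp}
\theta_i=\frac{s_i^2}{\gamma-s_i^2},\qquad m_k=\sum_i\theta_i^k,\qquad
r(\gamma)=\sqrt{\frac{m_2}{n}},\qquad p(\gamma)=\frac{m_2}{m_1}.
\end{equation}
We will see in \eqref{eq:translate} that, when $\alpha=n/d$, the equation $\Delta=0$ is just $r+p=1$.

\begin{theorem}\label{thm:scalar}
The functions $\gamma r(\gamma)$ and $\gamma p(\gamma)$ are decreasing, and $r+p=1$ has a unique root $\gamma_*>\sigma$. Define
\begin{equation}\label{eq:defs}
r_*=r(\gamma_*),\qquad u=\frac{r_*}{1-r_*},\qquad \delta_*=u\gamma_*,\qquad \beta_i=\frac{\theta_i(\gamma_*)}{r_*}.
\end{equation}
These numbers are positive and satisfy
\begin{equation}\label{eq:ids}
\frac1n\sum_i\beta_i^2=1,\qquad \frac1n\sum_i\beta_i=u,\qquad
\frac1n\sum_i\frac{s_i^2}{s_i^2+\delta_*}(1+\beta_i)^2=1,
\end{equation}
as well as
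\begin{equation}\label{eq:sizes}
u\le\sqrt{d/n},\qquad \gamma_*\le2\kappa,\qquad \sigma+\delta_*\le\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Each $\gamma\theta_i=s_i^2(1+\theta_i)$ decreases in $\gamma$, and hence so does $\gamma r$. From $\gamma\theta_i'=-\theta_i(1+\theta_i)$ and $m_2^2\le m_1m_3$ we get
\[
\gamma\,\frac{d}{d\gamma}\log(\gamma p)=\frac{m_2}{m_1}-\frac{2m_3}{m_2}<0 .
\]
Thus $r+p$ is continuous, strictly decreasing, and tends to $0$ at infinity. It tends to $\infty$ as $\gamma\downarrow\sigma$, so $\gamma_*$ exists and is unique, and $0<r_*<1$.

The first identity in \eqref{eq:ids} is the definition of $r_*$. The second reads $m_1/(nr_*)=r_*/p(\gamma_*)=u$. Since $\beta_i=(1+u)s_i^2/(\delta_*-us_i^2)$, we have
\[
\frac{s_i^2}{s_i^2+\delta_*}(1+\beta_i)=\frac{\beta_i}{1+u}.
\]
Multiplying by $(1+\beta_i)/n$ and summing gives the third identity from the first two.

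The first two also give $u\le\sqrt{d/n}$ by Cauchy--Schwarz. Finally, $1/(1+u)=p(\gamma_*)\le\max_i\theta_i=\sigma/(\gamma_*-\sigma)$. Hence $\gamma_*\le(2+u)\sigma\le2\kappa$ and $\sigma+\delta_*\le(1+u)^2\sigma\le\kappa$.
\end{proof}

\subsection{Upper-bounding the spectral norm}
\label{sec:upper}

We use Gordon's inequality \cite{Gor85,Gor88} in the form given in \cite[Corollary G.1]{MM21} and restated in \cite[Theorem 2.1(1)]{Han22}. It requires no convexity.

\begin{theorem}[Gordon]\label{thm:gordon}
Let $K\subset\mR^d\times\mR^n$ and $D\subset\mR^n$ be nonempty compact sets, and let $Q:K\times D\to\mR$ be continuous. Let $A\in\mR^{n\times d}$, $g\in\mR^n$, and $h\in\mR^d$ have jointly independent standard normal entries. Then
\begin{multline*}
\mP\Big(\max_{(v,w)\in K}\min_{y\in D}\big[y^TAv+Q(v,w,y)\big]\ge0\Big)\\
\le2\,\mP\Big(\max_{(v,w)\in K}\min_{y\in D}\big[\|v\|_2\,g^Ty+\|y\|_2\,h^Tv+Q(v,w,y)\big]\ge0\Big).
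\end{multline*}
\end{theorem}

In the next proof, the auxiliary vector $w$ is taken from \cite{Han22}. The weighted Cauchy--Schwarz step is the easy direction of the Lagrange duality in \cite{Sto26}.

\begin{theorem}\label{thm:upper}
For all $n$, $d$, and $\Sigma\succ0$, we have $\mE\big(\|\hat\Sigma-\Sigma\|_2-\delta_*\big)_+\le9\kappa n^{-1/2}$.
\end{theorem}

\begin{proof}
Fix $t>0$ and a large $N$. Apply Theorem \ref{thm:gordon} with $D$ the unit sphere, $Q=-\sqrt n\,y^Tw$, and
\[
K=\Big\{(Sx,w):\ \|x\|_2=1,\ \|w\|_2\le N,\ \big|\|w\|_2^2-\|Sx\|_2^2\big|\ge\delta_*+t\Big\}.
\]
The minimum on the left is $-\|ASx-\sqrt n\,w\|_2$. So the left event says that $(Sx,ASx/\sqrt n)\in K$ for some $x$. As $N\to\infty$, it increases to $\{\|\hat\Sigma-\Sigma\|_2\ge\delta_*+t\}$.

The right event says that some $(Sx,w)\in K$ satisfies
\[
w=\frac{cg}{\sqrt n}+e,\qquad\text{where } c=\|Sx\|_2\ \text{ and }\ \|e\|_2\le\frac{h^TSx}{\sqrt n}.
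\]
Let $G=\frac1n\|g\|_2^2$ and $H=\frac1n\sum_i\beta_ih_i^2$. By Cauchy--Schwarz,
\[
\|e\|_2^2\le\Big(\frac1n\sum_i\frac{s_i^2h_i^2}{\gamma_*-s_i^2}\Big)\Big(\sum_i(\gamma_*-s_i^2)x_i^2\Big)=r_*H(\gamma_*-c^2).
\]
Expand $\|w\|_2^2$, and use $2c\sqrt G\|e\|_2\le uc^2G+\|e\|_2^2/u$ together with $1+1/u=1/r_*$. This gives
\begin{align*}
\big|\|w\|_2^2-c^2\big|&\le c^2|G-1|+uc^2G+H(\gamma_*-c^2)\\
&\le u\gamma_*+T,\qquad\text{where } T\triangleq(1+u)\sigma|G-1|+\gamma_*|H-u| .
\end{align*}
As $u\gamma_*=\delta_*$, the right event implies $T\ge t$. Therefore
\[
\mP\big(\|\hat\Sigma-\Sigma\|_2\ge\delta_*+t\big)\le2\,\mP(T\ge t).
\]
By \eqref{eq:ids}, $G$ and $H$ have means $1$ and $u$, and each has variance $2/n$. With \eqref{eq:sizes}, this gives $\mE T\le3\kappa\sqrt{2/n}$. Integrating over $t$ finishes the proof, since $6\sqrt2<9$.
\end{proof}

\subsection{Lower-bounding the largest eigenvalue}
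\label{sec:lower}

\subsubsection{A resolvent inequality}

The next theorem turns any vector $b$ with $\|b\|_2^2$ somewhat below $n$ into a lower bound for the norm of a weighted Wishart matrix.

\begin{theorem}\label{thm:key}
Let $a_1,\dots,a_d$ be independent $\cN(0,I_n)$ vectors, let $\omega_1,\dots,\omega_d\ge0$, and let $b\in\mR^d$. Set
\[
Y=\frac1n\sum_i\omega_ia_ia_i^T,\qquad z=\frac1n\sum_i\omega_i(1+b_i)^2 .
\]
Then, for every $\eps>0$,
\begin{equation}\label{eq:key}
\big(n-\|b\|_2^2\big)\,\mP\big(\|Y\|_2\le z-\eps\big)\le\frac{3z\sqrt n}{\eps}.
\end{equation}
\end{theorem}

\begin{proof}
Write $v_i=\sqrt{\omega_i/n}\,a_i$ and $Y_i=Y-v_iv_i^T$, and consider the events
\[
\cE=\{\|Y\|_2\le z-\eps\}\ \subseteq\ \cE_i=\{\|Y_i\|_2\le z-\eps\}.
\]
Define $R=(zI-Y)^{-1}$ on $\cE$ and $R_i=(zI-Y_i)^{-1}$ on $\cE_i$. These matrices are positive definite, with norm at most $1/\eps$.

On $\cE$ we have $R-R_i=Rv_iv_i^TR_i$, and so
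\[
(1+v_i^TRv_i)(1-v_i^TR_iv_i)=1 .
\]
Both factors are positive, because the first one is. The arithmetic--geometric mean inequality therefore gives $(1+v_i^TRv_i)+(1+b_i)^2(1-v_i^TR_iv_i)\ge2(1+b_i)$, that is,
\begin{equation}\label{eq:tangent}
v_i^TRv_i\ge(1+b_i)^2\,v_i^TR_iv_i-b_i^2 .
\end{equation}
The left sides sum to $\tr(RY)=z\tr R-n$. By the definition of $z$, it follows that
\begin{equation}\label{eq:pathwise}
n-\|b\|_2^2\le\frac1n\sum_i\omega_i(1+b_i)^2\big(\tr R-a_i^TR_ia_i\big)\qquad\text{on }\cE .
\end{equation}

It remains to bound the differences on the right. The symmetric matrix $R-R_i$ has rank at most one and satisfies $R-R_i\preceq I/\eps$, so $\tr R\le\tr R_i+1/\eps$ on $\cE$. Neither $\cE_i$ nor $R_i$ depends on $a_i$. Conditionally on the other vectors, and on $\cE_i$, the form $a_i^TR_ia_i$ thus has mean $\tr R_i$ and variance $2\tr R_i^2\le2n/\eps^2$. Hence
\[
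\mE\big[\mathbf 1_{\cE}(\tr R-a_i^TR_ia_i)\big]
\le\frac1\eps+\mE\big[\mathbf 1_{\cE_i}\,|\tr R_i-a_i^TR_ia_i|\big]
\le\frac{1+\sqrt{2n}}{\eps}\le\frac{3\sqrt n}{\eps}.
\]
Multiplying \eqref{eq:pathwise} by $\mathbf 1_{\cE}$ and taking expectations gives \eqref{eq:key}.
\end{proof}

\begin{remark}
With $q=v_i^TR_iv_i$, the left side of \eqref{eq:tangent} equals $q/(1-q)$, and for $b_i>-1$ the right side is a tangent line to this convex function. Keeping the function itself would lead to the Marchenko--Pastur equation for $\tr R$. Passing to the tangent line is what lets us avoid that equation.
\end{remark}

\subsubsection{Applying it to the sample covariance}

\begin{theorem}\label{thm:lower}
For all $n$, $d$, and $\Sigma\succ0$, we have $\mE\big(\delta_*-\lmax(\hat\Sigma-\Sigma)\big)_+\le11\kappa n^{-1/4}$.
\end{theorem}

\begin{proof}
In Theorem \ref{thm:key}, let $a_i$ be the columns of $A$ and let $\omega_i=s_i^2/(s_i^2+\delta_*)$. Put $M=\Sigma+\delta_*I$, so that $M\preceq\kappa I$ by \eqref{eq:sizes}. For $B=ASM^{-1/2}/\sqrt n$, we have $BB^T=Y$ and $B^TB=M^{-1/2}\hat\Sigma M^{-1/2}$. Consequently, for $\eps>0$,
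\[
\lmax(\hat\Sigma-\Sigma)\le\delta_*-3\kappa\eps
\quad\Longrightarrow\quad \hat\Sigma\preceq(1-3\eps)M
\quad\Longrightarrow\quad \|Y\|_2\le1-3\eps .
\]
This cannot happen if $\eps>1/3$. For $\eps\le1/3$, choose $b=(1-\eps)\beta$. Since $(1-\eps)(1+\beta_i)\le1+b_i\le1+\beta_i$, the identities \eqref{eq:ids} give
\[
1-2\eps\le z\le1,\qquad n-\|b\|_2^2\ge n\eps .
\]
In particular $1-3\eps\le z-\eps$, so \eqref{eq:key} applies. For every $\eps>0$ we obtain
\[
\mP\big(\lmax(\hat\Sigma-\Sigma)\le\delta_*-3\kappa\eps\big)\le\min\Big(1,\frac{3}{\eps^2\sqrt n}\Big).
\]
The right side has integral $2\sqrt3\,n^{-1/4}$ over $\eps>0$. Multiplying by $3\kappa$ finishes the proof, since $6\sqrt3<11$.
\end{proof}

\subsection{Matching the bounds with the limiting formula}
\label{sec:match}

The two bounds meet at $\delta_*$. We now return to the notation of \cite{Sto26}, allowing for the fact that \eqref{eq:root} holds only in the limit.

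\begin{theorem}\label{thm:main}
\emph{(i)} For all $n$, $d$, and $\Sigma\succ0$, with $\delta_*$ as in \eqref{eq:defs},
\begin{equation}\label{eq:main}
\delta_*-11\kappa n^{-1/4}\le \mE\lmax(\hat\Sigma-\Sigma)\le \mE\|\hat\Sigma-\Sigma\|_2\le \delta_*+9\kappa n^{-1/2}.
\end{equation}
Moreover, $\lmax(\hat\Sigma-\Sigma)$ and $\|\hat\Sigma-\Sigma\|_2$ are each within $20\kappa n^{-1/4}$ of $\delta_*$ in $L^1$.

\emph{(ii)} In the proportional regime, let $\hat\gamma_x<-\sigma$ be a constant, or any bounded sequence, that satisfies \eqref{eq:root}. One such sequence is $-\gamma_*$. Then the three sequences in \eqref{eq:target} differ by $o(1)$, so \eqref{eq:target} holds as soon as one of its limits exists. The limits do exist if $\hat\gamma_x$ is constant and the empirical distribution of the $s_i$ converges.
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{thm:upper} and \ref{thm:lower}, because $\lmax(\hat\Sigma-\Sigma)\le\|\hat\Sigma-\Sigma\|_2$.

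For (ii), evaluate \eqref{eq:rp} at $\gamma=-\hat\gamma_x$. Then $\phi_1=m_2/d$ and $\hat\gamma_x\phi_2=-(m_1+m_2)/d$. With $\rho=\sqrt{\phi_1/\alpha}=r\sqrt{n/(\alpha d)}$, substitution gives
\begin{equation}\label{eq:translate}
\Delta=\frac{\alpha\rho^2}{1-\rho}-\frac{m_1}{d}=\frac{m_1}{d}\Big(\frac{p}{1-\rho}-1\Big),
\qquad
\frac{\hat\gamma_x\sqrt{\phi_1}}{\sqrt{\phi_1}-\sqrt\alpha}=\frac{\gamma\rho}{1-\rho}.
\end{equation}
In the proportional regime $\kappa$ is bounded. By \eqref{eq:sizes}, so are $\gamma_*$ and $1/(1-r_*)=1+u$. At $\gamma=\gamma_*$ we have $p=1-r_*$, $\rho=r_*+o(1)$, and $m_1/d=r_*un/d=O(1)$. Thus $-\gamma_*$ satisfies \eqref{eq:root}.

Now take any $\hat\gamma_x$ as in the statement. Since $m_1/d\ge\min_is_i^2/\gamma$ is bounded away from zero, $\Delta\to0$ forces $p/(1-\rho)\to1$. So eventually $0<\rho<1$, and then $r=\rho+o(1)$ and $r+p\to1$. By Theorem \ref{thm:scalar}, $r$ and $p$ both decrease in $\gamma$, which gives $|r-r_*|\le|r+p-1|$. The function $\gamma(r+p)$ also decreases, so $\gamma_*/\gamma$ lies between $1$ and $r+p$. Hence $\rho-r_*\to0$ and $\gamma-\gamma_*\to0$, and
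\[
\frac{\gamma\rho}{1-\rho}=\frac{\gamma_*r_*}{1-r_*}+o(1)=\delta_*+o(1).
\]
By \eqref{eq:main}, the other two sequences in \eqref{eq:target} are also $\delta_*+o(1)$.

Finally, suppose that $\hat\gamma_x$ is constant and the empirical law of the $s_i$ converges. The empirical law of the $\theta_i$ then converges weakly on $[0,\infty]$. Its second moment $\alpha\rho^2$ is eventually below $\alpha$, so its mean $m_1/d$ has a finite limit. By the first expression for $\Delta$ in \eqref{eq:translate}, $\rho$ converges to a number below $1$. So $\gamma\rho/(1-\rho)$ converges.
\end{proof}

\subsection{Evaluating the formula}
\label{sec:examples}

Since $r+p$ is monotone, $\gamma_*$ can be found by bisection on $(\sigma,2\kappa]$. Two cases can be solved by hand and serve as checks.

For $\Sigma=I$, we have $p=1/(\gamma-1)$ and $r=p\sqrt{d/n}$. Thus $u=\sqrt{d/n}$, $\gamma_*=2+u$, and $\delta_*=2\sqrt{d/n}+d/n$. This is the upper Marchenko--Pastur edge minus one.

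Next let $\Sigma=\diag(1+\ell,1,\dots,1)$ with a fixed $\ell>1+\alpha^{-1/2}$. If $\gamma_*$ stayed away from $1+\ell$ along a subsequence, then $\theta_1$ would be bounded and would drop out of the limiting equation. That would give $\gamma_*\to2+\alpha^{-1/2}<\sigma$, which is impossible. So $\gamma_*\to1+\ell$. As $\theta_1\le r_*\sqrt n\le\sqrt n$, we get $u^2/(1+u)=m_1/n\to1/(\alpha\ell)$, and therefore
\[
\delta(\alpha)=(1+\ell)\,\frac{1+\sqrt{1+4\alpha\ell}}{2\alpha\ell}.
\]
This is the value above the phase transition that was predicted in \cite{Han22} and proved in \cite{BCSvH24}.

\section{Conclusion}
\label{sec:conc}

We proved Stojnic's formula for the Gaussian sample covariance error from two short estimates built on the same vector $\beta$. Used as Cauchy--Schwarz weights after Gordon's inequality, its entries bound the spectral norm from above. Used to choose tangent lines in the rank-one resolvent identity, they bound the largest eigenvalue from below.

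We have not tried to optimize the error term $\kappa n^{-1/4}$. It suffices throughout the proportional regime, but it does not give the finer error in terms of effective rank that was proposed in \cite{Han22}.

\end{document}
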